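\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mlo}{\underline{m}}
\newcommand{\mhi}{\overline{m}}

\title{What a Reputation for Competence Is Worth against Lobbyists: Transparency with a Patient Politician}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How much information can a politician's reputation concern extract from lobbyists over a career? I study repeated binary decisions, each lobbied by a new biased sender who can design any experiment. A competent politician always decides correctly. An incompetent one values policy and a reputational reward of at most $\theta$ per period. When actions are public and consequences are hidden, the equilibrium outcome is unique. If lobbyists are known to favor the action that is worse under the prior, the incompetent politician's policy gain converges, as she becomes patient, to the smaller of $\theta$ and the value of full information, however unlikely competence is. No transparency design or equally bounded reward scheme does better, among those that keep lobbying private and disclose without delay. Conclusive audits at any fixed positive rate eliminate the whole gain in the limit. With hidden consequences, I also compute the limit for every finite register of lobbyists' preferences and all but at most one value of $\theta$.
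\end{abstract}

\begin{quotation}
\textit{``The way to gain a good reputation is to endeavor to be what you desire to appear.''}
\end{quotation}
\begin{flushright}-- attributed to Socrates\end{flushright}

\section{Introduction}\label{I}
A legislator is judged on a long record of decisions, many of them made on evidence supplied by interested parties. A record that agrees with those parties too often suggests that she has no judgment of her own. Lobbyists who know this must bring better evidence to win her vote.

\citet{li} identifies this force in a model of a single decision. Among the transparency designs for preferences and consequences that he compares, the best reveals the lobbyist's preference and hides the consequence. One may doubt that the force matters much. In a single decision it vanishes when competent politicians are rare, and over many decisions the public learns the politician's ability, which erodes reputational incentives \citep{holmstrom,cms}. This article asks two questions. How much does the reputation concern improve policy over a whole career? Could another design improve it more?

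I repeat Li's game and allow the stakes to vary across issues. In each period a new lobbyist (he) privately commits to an experiment, and the politician (she) approves or rejects a proposal. Under the prior, rejection is better. A high-ability politician knows the state and always decides correctly. A low-ability politician relies on the lobbyist. She values policy and a reward that rises from $0$ to $\theta$ with her reputation. The public sees her actions and a register, possibly uninformative, of lobbyists' preferences. For every discount factor, this game has a unique equilibrium outcome.

The main result concerns a patient politician. Suppose that lobbyists are known to favor approval, and let $G$ be the per-period value of full information. Without a reputation concern, the low-ability politician gains nothing from being lobbied. With it, her average policy gain converges to
\[
\min\{\theta,G\}.
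\]
Thus the reputational stake is converted into policy quality one for one, up to the first best. The limit depends neither on the shape of the reward nor on the prior probability of high ability, provided that this probability is positive. When $\theta\le G$, the public obtains this gain even though it becomes almost certain, within a negligible part of her career, that she has low ability.

The intuition starts from the fact that optimal persuasion leaves the politician no rent. Her equilibrium payoff is what she would get by rejecting every proposal. Unless lobbyists are almost fully informative, they make the low type approve noticeably more often than the high type. A run of rejections would then earn an excellent reputation, worth $\theta$ per period. On the equilibrium path, however, she approves too often and loses her reputation. She must therefore be collecting the whole of $\theta$ in the form of better decisions.

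For a general register, I express the limit through a one-shot game in which the reputational reward is linear in log-odds. The formula covers all but at most one value of $\theta$. A fully revealing register delivers the first best once $\theta$ passes a finite threshold. No other register does, and without a register the policy gain can be negative.

The second question also has a sharp answer. Consider any design that keeps lobbying private and discloses without delay, combined with any public reward scheme valued in $[0,\theta]$. The policy gain never exceeds $\min\{\theta,G\}$. Against lobbyists known to favor approval, publishing the voting record and nothing else is therefore asymptotically optimal. In contrast, if an audit reveals the consequence with any fixed positive probability, the gain converges to zero in every equilibrium. The damage comes from \emph{proof} of error: with Li's two states and a lobbyist known to favor approval, noisy signals with full support leave the limit at $\min\{\theta,G\}$.

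The related literature is discussed next. Section~\ref{M} sets up the model. Section~\ref{MR} solves it and states the main result. Section~\ref{LG} treats general registers, and Section~\ref{TC} treats decision consequences. Section~\ref{D} discusses the assumptions, and Section~\ref{C} concludes. Appendix~\ref{App} contains all proofs.\bigskip

\noindent\textbf{Literature Review.} The closest work is \citet{li}, whose stage game builds on \citet{kg}. The ideas that reputation disciplines a known lobbyist, that it can backfire against an unknown one, and that revealing consequences can hurt are his. The last contrasts with \citet{prat}. I determine the size of these effects for a patient politician and compare Li's preferred design with a large class of dynamic designs.

The reputation bounds of \citet{fl} and \citet{gossner} rest on imitating a commitment type. \citet{lw} treat a privately informed player whose actions alone are observed. Here the low type lacks the information that the commitment type uses, and each lobbyist aims at the low type however improbable she is. Those bounds therefore do not give my results, although I use their idea that a record can be surprising only a bounded number of times. \citet{pei21} characterizes a patient player's highest payoff using equilibria in which she keeps extracting rent at low reputations.

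\citet{fs} obtain uniqueness in continuous-time reputation games under monotonicity conditions. \citet{egmsw} show in a stopping game that patient imitation can halt learning, which resembles what happens here when $\theta$ is large. My uniqueness proof is a contraction argument in the manner of \citet{shapley}, and the limit is found by comparison with smooth test functions, as in \citet{bs}.

Work on repeated persuasion, such as \citet{bq} and \citet{pei20}, studies the sender's credibility. In this article the reputation belongs to the receiver. \citet{ttx} and \citet{bgl} show that a receiver can resist persuasion by committing to burn money or to meet a quota. The low-ability politician has no commitment power, and the public's inference supplies the cost of approval.

\section{Baseline Model}\label{M}
Time is $t=0,1,\dots$. The politician has high ability with probability $\tau\in(0,1)$. Her ability is permanent and privately known. In period $t$ she takes $x_t\in\{a,b\}$. Approval, $a$, gives the policy payoff $\omega_t$, and rejection, $b$, gives $0$. The states $\omega_t$ are independent draws from a distribution on $[-M,M]$ with no atom at zero and mean $\mu<0$. Let
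\[
\eta=\Prob(\omega>0)\in(0,1),\qquad G=\E[\max\{\omega,0\}].
\]
The correct action is $a$ if $\omega>0$ and $b$ otherwise.

A new lobbyist arrives in each period and cares only about that period's action. Lobbyist A wants $a$ and lobbyist B wants $b$, whatever the state. A \emph{register} publishes an entry $k$ from a finite set. Entry $k$ has probability $\lambda_k>0$, and given $k$ the lobbyist is A with probability $\alpha_k\in[0,1]$. Entries and preferences are independent across periods and independent of states and ability.

The lobbyist observes the public history and commits to any experiment about $\omega_t$ with finitely many realizations. The politician observes his preference, the experiment and its realization, and then acts. The public history consists of the entries and the actions. The \emph{reputation} $\tau_t$ is the public's belief in high ability at the start of period $t$.

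The high-ability politician observes the state and takes the correct action. She is a commitment type or, equivalently, cares only about policy. The low-ability politician maximizes
\[
(1-\delta)\,\E\sum_{t\ge0}\delta^t\big[\omega_t\one_{x_t=a}+\theta f(\tau_{t+1})\big],
\]
where $\delta\in[0,1)$, $\theta>0$, and $f$ is continuous and strictly increasing with $f(0)=0$ and $f(1)=1$.

I use Perfect Bayesian Equilibrium with two conventions. First, each lobbyist maximizes the probability that the low type takes his preferred action. This follows from optimality when $\tau_t<1$ and is also imposed when $\tau_t=1$. Second, a public history that the high type cannot produce carries reputation zero. This matters only in Section~\ref{TC}. Strategies need not be Markov.

The object of interest is the low type's \emph{policy gain},
\[
W_\delta=(1-\delta)\,\E\Big[\sum_{t\ge0}\delta^t\omega_t\one_{x_t=a}\,\Big|\,\text{low ability}\Big].
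\]
The public's welfare is $\tau G+(1-\tau)W_\delta$, so $W_\delta=G$ is the first best. I also track the \emph{discounted distribution of reputation} $\nu_\delta$, which averages the distributions of $\tau_{t+1}$ given low ability with weights $(1-\delta)\delta^t$. Convergence of $\nu_\delta$ means weak convergence.

The \emph{two-state model} has $\omega\in\{-1,1\}$, so that $G=\eta<1/2$. There the low type's discounted frequency of correct decisions is $1-\eta+W_\delta$. With $\delta=0$ and $f(\tau)=\tau$, this is Li's game with nontransparent consequences.

\section{Basic Results}\label{MR}
I first solve a single period for given continuation values, then solve the repeated game, and finally let the politician become patient. Continuation values are not multiplied by $1-\delta$. They depend only on the public history, because the public and future lobbyists see nothing else.

\begin{lem}\label{lem rent}
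Fix a public history and the lobbyist's entry and preference. Suppose that the low type's gain from $a$ over $b$, continuation included, is a bounded function $D(\omega)$ that does not depend on the experiment or its realization. If she approves with probability $\ell(\omega)$ in equilibrium, then $\E[\ell D]=\max\{0,\E[D]\}$.
\end{lem}

In words, she would do equally well by ignoring the lobbyist in the current period. This familiar feature of persuasion with two actions drives every result below.

In the baseline model $D(\omega)=\omega-\pi$, where the \emph{price} $\pi$ is the current and future reputational cost of approving. Let $Q(p)$ be the largest value of $\E[\ell\omega]$ among approval rules with $\E[\ell]=p$. It is attained by approving the top fraction $p$ of states. The function $Q$ is concave, with $Q(0)=0$, $Q(1)=\mu$ and maximum $Q(\eta)=G$.

For an entry $k$ and an approval probability $p$, put
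\[
p_A=\min\Big\{1,\frac{p}{\alpha_k}\Big\},\quad p_B=\max\Big\{0,\frac{p-\alpha_k}{1-\alpha_k}\Big\},\quad g_k(p)=\alpha_kQ(p_A)+(1-\alpha_k)Q(p_B),
\]
omitting any term with zero weight. For $p\in(0,1)$, define
\[
\Pi_k(p)=\frac{Q(p_A)}{p_A}\ \text{ if }p\le\alpha_k,\qquad \Pi_k(p)=\frac{\mu-Q(p_B)}{1-p_B}\ \text{ if }p>\alpha_k.
\]
This function is continuous and nonincreasing, with values in $[-M,M]$. Let $\Gamma_k$ be its graph together with the rays $\{0\}\times[\Pi_k(0+),\infty)$ and $\{1\}\times(-\infty,\Pi_k(1-)]$. Finally, let
\[
c_a(\pi)=\max\{\pi,\mu\},\qquad c_b(\pi)=\max\{0,\mu-\pi\}=c_a(\pi)-\pi.
\]

\begin{lem}\label{lem supply}
Suppose that, after entry $k$, action $x$ gives the low type $U_x$ in addition to the current policy payoff, and let $\pi=U_b-U_a$. Then $p$ is an equilibrium approval probability for that period if and only if $(p,\pi)\in\Gamma_k$. Her expected policy payoff is $g_k(p)=pc_a(\pi)+(1-p)c_b(\pi)$, and her total payoff is $c_a(\pi)+U_a=c_b(\pi)+U_b$.
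\end{lem}

The price is in turn determined by the public's inference. Write $z=\log(\tau/(1-\tau))\in\R\cup\{\infty\}$ for reputation in log-odds, and $r(z)=f(\tau)$. If the low type is expected to approve with probability $p$, action $x$ moves $z$ by $\Delta_x(p)$, where
\[
\Delta_a(p)=\log\frac{\eta}{p},\qquad \Delta_b(p)=\log\frac{1-\eta}{1-p}.
\]
Both steps lie in $[-d,\infty]$, where $d=-\log\min\{\eta,1-\eta\}$. Let $\mathcal U$ be the set of bounded, continuous, nondecreasing functions on $\R\cup\{\infty\}$. For $U\in\mathcal U$, define
\begin{equation}\label{eq S}
S_kU(z)=\min_{(p,\pi)\in\Gamma_k}\ \max_{x\in\{a,b\}}\big[c_x(\pi)+U(z+\Delta_x(p))\big],\qquad SU=\sum_k\lambda_kS_kU.
\end{equation}

\begin{prop}\label{prop unique}
In the baseline model, the equation $U=\theta r+\delta SU$ has a unique solution $U_\delta\in\mathcal U$. An equilibrium exists. In every equilibrium, at every public history with log-odds $z$, the low type's continuation value is $SU_\delta(z)$, and her approval probability after entry $k$ is given by the unique $(p,\pi)\in\Gamma_k$ with
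\begin{equation}\label{eq price}
\pi=U_\delta(z+\Delta_b(p))-U_\delta(z+\Delta_a(p)).
\end{equation}
\end{prop}

The lobbying game thus has the value of a zero-sum game in which an adversary picks a point of $\Gamma_k$ and the politician picks an action. In particular, $W_\delta$ and $\nu_\delta$ are the same in all equilibria. The next proposition is the main result.

\begin{prop}\label{prop main}
In the baseline model, suppose that every lobbyist is A. Fix any $\tau\in(0,1)$ and let $\delta\to1$. Then
\[
W_\delta\to\min\{\theta,G\}.
\]
If $\theta\le G$, then $\nu_\delta$ converges to the point mass at $0$. If $\theta>G$, it converges to the point mass at $\min\{\tau,f^{-1}(1-G/\theta)\}$.
\end{prop}

For example, take the two-state model with $\eta=0.3$. Without a reputation concern, the low type is right $70\%$ of the time. In the patient limit she is right $90\%$ of the time if $\theta=0.2$, and $100\%$ of the time if $\theta\ge0.3$.

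The two cases work differently. When $\theta>G$, lobbyists supply almost all relevant information, the two types behave almost alike, and learning nearly stops. The low type then earns $G+\theta f(\tau)$ per period. By Lemma~\ref{lem rent} she cannot earn more than $\theta$, so a reputation above $f^{-1}(1-G/\theta)$ is unsustainable and is quickly run down.

When $\theta\le G$, her reputation collapses but the discipline survives. What supports the price is the number of rejections that she would need to restore her reputation. That number grows only with the log-odds against her, so it can be small relative to her horizon even when $\tau_t$ is tiny.

\section{Nontransparency of the Lobbyist's Preference}\label{LG}
This section finds the patient limit for an arbitrary register. Proposition~\ref{prop main} is a special case.

The answer uses a one-shot version of the game with reputational reward $\beta$ times the change in log-odds. For $\beta\in(0,\infty)$, let $p_k(\beta)\in(0,1)$ solve
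\begin{equation}\label{eq static}
\Pi_k(p)=\beta\,[\Delta_b(p)-\Delta_a(p)].
\end{equation}
The low type's payoff in this game is
\[
m(\beta)=\sum_k\lambda_km_k(\beta),\qquad m_k(\beta)=g_k(p_k(\beta))-\beta\,\KL(p_k(\beta)\,\|\,\eta),
\]
where $\KL$ is relative entropy, here between two Bernoulli distributions. Set $m_k(0)=0$ and $m_k(\infty)=g_k(\eta)$. Thus $m(\infty)$ is the policy payoff when the low type approves exactly as often as the high type.

\begin{lem}\label{lem static}
Equation~\eqref{eq static} has a unique solution, and $m_k$ is continuous on $[0,\infty]$. At $p=p_k(\beta)$ and $\pi=\Pi_k(p)$, both actions $x$ satisfy
\begin{equation}\label{eq m}
c_x(\pi)+\beta\Delta_x(p)=m_k(\beta),\qquad |\Delta_x(p)|\le M/\beta.
\end{equation}
\end{lem}

Let $\mlo$ and $\mhi$ be the minimum and maximum of $m$ on $[0,\infty]$, and define
\begin{equation}\label{eq w}
w^*=\max_{\beta\in[0,\infty]}\ \min\Big\{m(\beta),\ \theta+\min_{\beta'\in[0,\beta]}m(\beta')\Big\}.
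\end{equation}

\begin{prop}\label{prop general}
In the baseline model with any register, fix $\tau\in(0,1)$ and let $\delta\to1$.
\begin{enumerate}[(i)]
\item If $\theta<\mhi-\mlo$, the low type's payoff and $W_\delta$ both converge to $w^*$, and $\nu_\delta$ converges to the point mass at $0$. The same holds at $\theta=\mhi-\mlo$ if $m(\infty)\in\{\mlo,\mhi\}$.
\item If $\theta>\mhi-\mlo$, define $0\le\tau_1<\tau_2\le1$ by
\[
m(\infty)+\theta f(\tau_1)=\mhi,\qquad m(\infty)+\theta f(\tau_2)=\theta+\mlo.
\]
Let $\hat\tau$ be the point of $[\tau_1,\tau_2]$ closest to $\tau$. Let $\rho=1$ if $\tau\ge\tau_1$, and $\rho=\frac{\tau(1-\tau_1)}{\tau_1(1-\tau)}$ otherwise. Then the low type's payoff converges to $m(\infty)+\theta f(\hat\tau)$, the limit of $\nu_\delta$ puts mass $\rho$ on $\hat\tau$ and $1-\rho$ on $0$, and
\[
W_\delta\to\rho\,m(\infty)+(1-\rho)\,\mhi.
\]
\end{enumerate}
\end{prop}

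To read the formula, think of $\beta$ as the slope of the value function in log-odds. Where the slope is $\beta$, a period is worth about $m(\beta)$ plus the current reputational reward. At very low reputations the reward is nil, so a positive payoff must equal $m(\beta)$ for some $\beta>0$. At very high reputations the reward is $\theta$. The slope must return to zero there, since the value is bounded, and it passes through every smaller value on the way. The worst of these values limits what a good reputation is worth. These are the two terms in \eqref{eq w}. Part (ii) describes what happens when $\theta$ is large enough for the slope to become unbounded and learning to stop.

\begin{coro}\label{coro register}
In the baseline model, let $\alpha=\sum_k\lambda_k\alpha_k$, fix $\tau\in(0,1)$ and let $\delta\to1$.
\begin{enumerate}[(i)]
\item Suppose that the register is fully revealing: $\alpha_k\in\{0,1\}$ for all $k$. Then $|\mlo|\le(1-\alpha)\eta|\mu|$. If $\theta\ge G+|\mlo|$, then $W_\delta\to G$. Otherwise $W_\delta\to w^*\in[\theta-|\mlo|,G)$.
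\item For any other register, $W_\delta\le G\sum_k\lambda_k\max\{\alpha_k,1-\alpha_k\}<G$ for all $\theta$ and $\delta$.
\item Suppose that the register has a single entry and $\alpha\ge\eta$. Let $G_\alpha=\alpha Q(\eta/\alpha)$. If $G_\alpha\ge0$, then $W_\delta\to\min\{\theta,G_\alpha\}$. If $G_\alpha<0$, then $W_\delta\to0$ for $\theta\le|G_\alpha|$, and $W_\delta\to\rho G_\alpha<0$ for $\theta>|G_\alpha|$, where $\rho$ is computed from $f(\tau_1)=|G_\alpha|/\theta$.
\end{enumerate}
\end{coro}

In the two-state model, $G_\alpha=\eta(2\alpha-1)$. Without a register, the reputation concern therefore helps if $\alpha>1/2$. If $\eta\le\alpha<1/2$, approval signals competence, and a strong concern lowers the standard that lobbyist A must meet. With $\eta=0.3$, $\alpha=0.4$, $\theta=0.2$, linear $f$ and $\tau\ge0.3$, the low type is right only $64\%$ of the time in the limit.

\section{Transparency of Decision Consequences}\label{TC}
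This section asks whether the public can do better by observing more, or by rewarding the politician differently.

A \emph{scheme} specifies two things in each period. The first is a public signal, whose distribution may depend on the public history and on the current entry, preference, action and state. The public history now consists of the entries and these signals. The second is a reward in $[0,\theta]$, which replaces $\theta f(\tau_{t+1})$ and may be any function of the public history, including the current signal. All these objects are measurable. A scheme may hide actions, audit selectively, or commit to history-dependent prizes unrelated to beliefs. It may not condition on the experiment or its realization, and it may not withhold a fact in order to disclose it later.

\begin{prop}\label{prop ceiling}
For every register, scheme, discount factor and equilibrium, $W_\delta\le\min\{\theta,G\}$.
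\end{prop}

When every lobbyist is A, Proposition~\ref{prop main} shows that this bound is attained in the limit. A designer who sees the state and commits to rewards can then do no better than a public that sees only the votes and applies Bayes' rule.

Observing more can do much worse. Add \emph{audits} to the baseline model: in each period, independently with probability $q$, the public learns after the decision whether it was correct. The case $q=1$ is Li's transparency of decision consequences.

\begin{prop}\label{prop audit}
With audits at rate $q>0$ and any register, an equilibrium exists, and every equilibrium satisfies
\[
-\frac{1-\delta}{q}\cdot\frac{M^2}{G}\ \le\ W_\delta\ \le\ \frac{1-\delta}{q}\cdot\frac{\theta}{\min\{\eta,1-\eta\}}.
\]
In particular, $W_\delta\to0$ as $\delta\to1$ for every fixed $q$ and $\theta$.
\end{prop}

Lobbyists give the politician only what she could get by ignoring them. Under audits, a politician who ignores them is soon caught in an error and loses her reputation for good. Her outside option is then worth a bounded number of periods, however long her horizon. In Li's one-shot game, revealing consequences reduces the gain from a known lobbyist. For a patient politician, even rare revelation removes it.

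Evidence that falls short of proof has a different effect.

\begin{prop}\label{prop noisy}
In the two-state model, suppose that every lobbyist is A. Suppose that after each decision the public also sees a signal from a finite set, drawn from $\psi_+$ if $\omega=1$ and from $\psi_-$ if $\omega=-1$, where $\psi_+\ne\psi_-$ both have full support. An equilibrium exists. For every $\tau\in(0,1)$, $W_\delta\to\min\{\theta,G\}$ as $\delta\to1$, uniformly over equilibria.
\end{prop}

When lobbyist A recommends approval in the good state, the public does not expect either type to reject a good proposal. It then attributes bad news after a rejection to noise, and the politician's outside option is intact.

\section{Discussion}\label{D}
\noindent\textbf{The High-Ability Politician.} Li gives both types a reputation concern and restricts attention to equilibria in which the high type decides correctly. I impose that behavior directly. In a repeated game this is a substantive assumption. A high type who valued her reputation might reject good proposals to distinguish herself, as in \citet{ev}. The results do not cover that case.\bigskip

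\noindent\textbf{The Lobbyists.} Lemma~\ref{lem rent} uses two actions and a short-lived lobbyist with state-independent preferences. Reaching the first best also requires that he can supply everything that the high type knows. The same assumption matters for Proposition~\ref{prop noisy}, since otherwise the public would expect some mistaken rejections.\bigskip

\noindent\textbf{The Order of Limits.} All limits hold the prior and the monitoring technology fixed as $\delta\to1$. No uniformity is claimed as $\tau$, the audit rate or the signal noise approaches zero. The results also concern discounted averages, so they are compatible with reputation effects disappearing eventually for each fixed $\delta$.

\section{Conclusion}\label{C}
This article measures how far a patient politician's reputation concern disciplines a sequence of lobbyists, when competent politicians always decide correctly. Against lobbyists known to favor the action that is worse under the prior, a public voting record converts the whole reputational stake into better policy, up to the first best. Any positive prior probability of competence suffices, and no scheme of Section~\ref{TC} does better.

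Both parts of Li's recommendation become more consequential over a career. With hidden consequences, the first best requires a fully revealing register. With conclusive audits at any fixed positive rate, the limiting gain is zero under every register.

\appendix
\section{Proofs}\label{App}

\subsection{Proof of Lemma \ref{lem rent}}
The politician can ignore the experiment, so $\E[\ell D]\ge\max\{0,\E[D]\}$. Suppose that the inequality is strict. Then $\E[\ell D]>0>\E[(1-\ell)D]$, and hence $0<\E[\ell]<1$. For small $\varepsilon>0$, the two strict inequalities involving $D$ survive if $\ell$ is replaced by $(1-\varepsilon)\ell+\varepsilon$ or by $(1-\varepsilon)\ell$. An experiment that recommends $a$ with either of these probabilities is therefore obeyed, however ties are broken. The first is a profitable deviation for lobbyist A, and the second for lobbyist B.\qed

\subsection{Proof of Lemma \ref{lem supply}}
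Let $\underline\omega$ and $\overline\omega$ be the endpoints of the support. The ratio $Q(p)/p$ is continuous on $(0,1]$ and tends to $\overline\omega$ as $p\to0$. It equals $\overline\omega$ up to $p=\Prob(\omega=\overline\omega)$ and then decreases strictly to $\mu$.

Let $p_A$ be the approval probability against lobbyist A. Since the politician can always reject, $Q(p_A)\ge\E[\ell\omega]\ge\pi p_A$. Conversely, if $Q(p)>\pi p$, he obtains at least $p$ by revealing whether the state is in the top fraction $p$. Hence:
\begin{itemize}
\item $p_A=1$ if $\pi\le\mu$, and $p_A=0$ if $\pi>\overline\omega$;
\item $p_A$ is the unique solution of $Q(p)/p=\pi$ if $\mu<\pi<\overline\omega$;
\item $p_A\in[0,\Prob(\omega=\overline\omega)]$ if $\pi=\overline\omega$.
\end{itemize}
Each of these values arises in equilibrium. For $\pi\ne\overline\omega$, let the politician break ties in his favor. For $\pi=\overline\omega$, let him reveal whether $\omega=\overline\omega$, and let her approve with a suitable fixed probability whenever she is indifferent.

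Symmetrically, against lobbyist B we have $p_B=0$ if $\pi\ge\mu$, and $p_B=1$ if $\pi<\underline\omega$. If $\underline\omega<\pi<\mu$, then $p_B$ is the unique solution of $(\mu-Q(p))/(1-p)=\pi$. If $\pi=\underline\omega$, it is any point of $[1-\Prob(\omega=\underline\omega),1]$. The resulting pairs $(\alpha_kp_A+(1-\alpha_k)p_B,\pi)$ form exactly $\Gamma_k$.

By Lemma~\ref{lem rent}, the policy payoff against lobbyist $i$ is $c_b(\pi)+\pi p_i$, which equals $Q(p_i)$ in each listed case. Averaging gives $g_k(p)=c_b(\pi)+\pi p$. Adding $pU_a+(1-p)U_b=U_b-\pi p$ gives the total payoff.\qed

\subsection{Proof of Proposition \ref{prop unique}}
The curve $\Gamma_k$ is parametrized continuously by $p-\pi\in\R$. As the parameter increases, $p$ weakly rises and $\pi$ weakly falls. For $U\in\mathcal U$, the term $c_b(\pi)+U(z+\Delta_b(p))$ is then continuous and nondecreasing, and the term $c_a(\pi)+U(z+\Delta_a(p))$ is continuous and nonincreasing. The second minus the first is $\pi$ plus a bounded quantity, so they cross. Their common value at a crossing is $S_kU(z)$, and for every $(p,\pi)\in\Gamma_k$,
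\begin{equation}\label{eq test}
\min_x\big[c_x(\pi)+U(z+\Delta_x(p))\big]\le S_kU(z)\le\max_x\big[c_x(\pi)+U(z+\Delta_x(p))\big].
\end{equation}
If $U$ is strictly increasing and $z$ is finite, the difference of the two terms is strictly monotone, so the crossing is unique. If $z=\infty$, the crossing is the unique point of $\Gamma_k$ with $\pi=0$.

By \eqref{eq S}, the operator $S$ is monotone and commutes with adding constants and with translations of $z$. Hence it is nonexpansive in the supremum norm, and it preserves monotonicity and uniform continuity on $\R$. Taking $\pi=0$ in \eqref{eq test}, where $c_a=c_b=0$, gives $U(z-d)\le SU(z)\le U(\infty)$. So $SU$ is bounded and continuous at $\infty$. Therefore
\[
TU:=\theta r+\delta SU
\]
is a monotone contraction on $\mathcal U$. Its fixed point $U_\delta$ takes values in $[0,\theta/(1-\delta)]$ and is strictly increasing because $r$ is.

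For existence, play at each $(z,k)$ the one-period equilibrium of Lemma~\ref{lem supply} at the crossing \eqref{eq price}. Beliefs follow Bayes' rule, lobbyists best respond, and the low type's value is $SU_\delta(z)$. She has no profitable one-shot deviation, so this is an equilibrium.

For uniqueness, take any equilibrium. Let $V(h)$ be the low type's continuation value at public history $h$, and let $\epsilon=\sup_h|V(h)-SU_\delta(z(h))|<\infty$. Every public history has positive probability under the high type. After $(h,k)$, action $x$ therefore leads to log-odds $z+\Delta_x(p)$, where $p$ is the equilibrium approval probability. Put $U_x=\theta r(z+\Delta_x(p))+\delta V(h,k,x)$. Then $|U_x-U_\delta(z+\Delta_x(p))|\le\delta\epsilon$.

By Lemma~\ref{lem supply}, $(p,\pi)\in\Gamma_k$ for $\pi=U_b-U_a$, and her value given $k$ equals $c_x(\pi)+U_x$ for both $x$. By \eqref{eq test}, this value is within $\delta\epsilon$ of $S_kU_\delta(z)$. Averaging over $k$ gives $\epsilon\le\delta\epsilon$. Thus $\epsilon=0$, and $(p,\pi)$ is the unique crossing.\qed

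\subsection{Proof of Proposition \ref{prop main}}
This follows from Proposition~\ref{prop general}, whose proof below does not use it. With $\alpha_k=1$, we have $\Pi_k(p)\ge G/\eta>0$ for $p\le\eta$. For $\beta\in(0,\infty)$, the solution of \eqref{eq static} therefore has $p>\eta$ and $\pi>0$. By \eqref{eq m}, $m(\beta)=\beta\Delta_b(p)>0$. Also $m\le G=m(\infty)$. Hence $\mlo=0$, $\mhi=m(\infty)=G$ and $w^*=\min\{\theta,G\}$. Part (i) covers $\theta\le G$. For $\theta>G$, part (ii) applies with $\tau_1=0$, $f(\tau_2)=1-G/\theta$ and $\rho=1$.\qed

\subsection{Proof of Lemma \ref{lem static}}
The left side of \eqref{eq static} is bounded, continuous and nonincreasing. The right side increases strictly from $-\infty$ to $\infty$. So the solution is unique and continuous in $\beta$. Since $c_a-c_b=\pi$, the two quantities $c_x+\beta\Delta_x$ are equal there. Their average with weights $(p,1-p)$ is $m_k(\beta)$. The steps $\Delta_a$ and $\Delta_b$ have weakly opposite signs and differ by $|\pi|/\beta\le M/\beta$. This proves \eqref{eq m}.

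As $\beta\to\infty$, we get $p\to\eta$ and
\[
\beta\,\KL(p\|\eta)\le\beta\,[\KL(p\|\eta)+\KL(\eta\|p)]=(p-\eta)\pi\to0.
\]
So $m_k(\beta)\to g_k(\eta)$.

As $\beta\to0$, we have $m_k(\beta)=c_b+\beta\Delta_b\ge-\beta d\to0$. For the upper bound, the monotonicity behind \eqref{eq test} gives $m_k(\beta)\le\max_x[c_x(\Pi_k(p))+\beta\Delta_x(p)]$ for every fixed $p\in(0,1)$. If $\alpha_k>0$, choose $p$ with $\Pi_k(p)=0$, so that $c_a=c_b=0$. If $\alpha_k=0$, choose $p$ near $0$, so that $c_a=\mu<0$ and $c_b$ is arbitrarily small. Hence $m_k(\beta)\to0$.\qed

\subsection{Proof of Proposition \ref{prop general}}
Let $z_0$ be the prior log-odds, let $u_\delta=(1-\delta)U_\delta$, and define
\[
v(z)=\max\big\{w^*,\ \min\{m(\infty)+\theta r(z),\ \theta+\mlo\}\big\}.
\]
Steps 1 to 3 show that $u_\delta\to v$. Steps 4 to 6 find the limit of $\nu_\delta$.\medskip

\noindent\textbf{STEP 1:} On functions with slowly varying slope, $S$ adds approximately $m$.

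Call $\varphi$ \emph{$\kappa$-regular} if it is continuously differentiable on an open interval $J$, its slope $s=\varphi'$ is nonnegative, $\arctan s$ is $\kappa$-Lipschitz, and $s$ and $|\varphi|$ tend to infinity at any finite endpoint of $J$. Extend $\varphi$ by $-\infty$ to the left of $J$ and by $+\infty$ to its right, and define $\varphi(\infty)$ as a limit.

\emph{Claim.} For each $\varepsilon>0$, the following holds for all small $\kappa$. For every $\kappa$-regular $\varphi$, every $z\in J$ and every $k$, each of the following inequalities holds at some point of $\Gamma_k$:
\begin{align}
\min_x[c_x+\varphi(z+\Delta_x)]&\ge\varphi(z)+m_k(s(z))-\varepsilon,\label{eq low}\\
\max_x[c_x+\varphi(z+\Delta_x)]&\le\varphi(z)+m_k(s(z))+\varepsilon.\label{eq up}
\end{align}

Choose $\beta_0>0$ such that $\beta_0d\le\min\{\varepsilon/4,M\}$ and $|m_k|\le\varepsilon/4$ on $[0,\beta_0]$ for all $k$. Take $\kappa$ so small that $\gamma:=\kappa M(\beta_0^{-2}+4)$ satisfies $\gamma<1$ and $\gamma M\le\varepsilon/4$. Put $\beta=\max\{s(z),\beta_0\}$.

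As long as $s\le2\beta$, we have $|s'|\le\kappa(1+4\beta^2)$ almost everywhere. Over a distance $M/\beta$, this permits a change of at most $\gamma\beta<\beta$. Hence $[z-M/\beta,z+M/\beta]\subset J$, and $|s-s(z)|\le\gamma\beta$ on this interval. At $p=p_k(\beta)$, \eqref{eq m} now gives, for both $x$,
\[
\big|c_x+\varphi(z+\Delta_x)-\varphi(z)-m_k(\beta)+(\beta-s(z))\Delta_x\big|\le\gamma M\le\varepsilon/4.
\]
If $s(z)\ge\beta_0$, this proves both inequalities. If $s(z)<\beta_0$, it proves \eqref{eq up}, because $-(\beta_0-s(z))\Delta_x\le\beta_0d\le\varepsilon/4$ and $m_k(\beta_0)\le m_k(s(z))+\varepsilon/2$. For \eqref{eq low} in that case, use the point with $\pi=0$. There
\[
c_x+\varphi(z+\Delta_x)\ge\varphi(z-d)\ge\varphi(z)-2\beta_0d\ge\varphi(z)+m_k(s(z))-\varepsilon.
\]

\noindent\textbf{STEP 2:} Regular functions give bounds on $u_\delta$.

Let $\varphi$ be $\kappa$-regular, with $\kappa$ as in Step 1. Suppose that $\varphi\le0$ everywhere and $\theta r+m(s)\ge w$ on $J$. Define
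\[
U^-=\max\Big\{0,\ \frac{w-2\varepsilon}{1-\delta}+\varphi\Big\}\in\mathcal U.
\]
Where $U^-=0$, we have $TU^-\ge0=U^-$. Where $U^->0$, \eqref{eq test} and \eqref{eq low} give $SU^-\ge U^-+m(s)-\varepsilon$, and so
\[
TU^--U^-\ge\theta r+\delta(m(s)-\varepsilon)-(w-2\varepsilon)\ge\varepsilon-(1-\delta)\max|m|.
\]
For $\delta$ near one, $TU^-\ge U^-$ everywhere. Iterating $T$ gives $U_\delta\ge U^-$. Hence $\liminf_{\delta\to1}u_\delta\ge w-2\varepsilon$ on $J$.

Suppose instead that $\varphi\ge0$ everywhere and $\theta r+m(s)\le w$ on $J$. Define
\[
U^+=\min\Big\{\frac{\theta}{1-\delta},\ \frac{w+2\varepsilon}{1-\delta}+\varphi\Big\}\in\mathcal U.
\]
We always have $TU^+\le\theta/(1-\delta)$. Where $U^+$ is below this level, \eqref{eq test} and \eqref{eq up} give $TU^+-U^+\le(1-\delta)\max|m|-\varepsilon$. Hence $U_\delta\le U^+$ for $\delta$ near one, and $\limsup_{\delta\to1}u_\delta\le w+2\varepsilon$ on $J$.\medskip

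\noindent\textbf{STEP 3:} $u_\delta\to v$ uniformly on compact subsets of $\R$.

Fix $y\in\R$ and $\varepsilon>0$. Choose $Z>|y|+1$ with $r(-Z)\le\varepsilon$ and $r(Z)\ge1-\varepsilon$. Choose $\zeta\in(0,1)$ with $|r(y\pm\zeta)-r(y)|\le\varepsilon$. I specify four slopes. Each vanishes on a half-line, and $\varphi$ is its antiderivative that is zero there. Thus $\varphi\le0$ in (a) and (b), and $\varphi\ge0$ in (c) and (d).

(a) For $\beta\in[0,\infty)$, let $s=\beta$ on $(-\infty,Z]$. To the right of $Z$, let $\arctan s$ fall at rate $\kappa$ until it reaches zero and then stay at zero. Everywhere,
\[
\theta r+m(s)\ge\min\Big\{m(\beta),\ \theta(1-\varepsilon)+\min_{[0,\beta]}m\Big\}.
\]

(b) On $J=(y-\zeta,\infty)$, let $s(z)=\cot(\kappa(z-y+\zeta))$ until this first reaches zero, and $s=0$ afterwards. For small $\kappa$, we have $m(s)\ge m(\infty)-\varepsilon$ on $(y-\zeta,Z]$. Then on $J$,
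\[
\theta r+m(s)\ge\min\{m(\infty)+\theta r(y),\ \theta+\mlo\}-(1+\theta)\varepsilon.
\]
Apply Step 2 to (a) and (b), let $\varepsilon\to0$, and take the supremum over $\beta$. This gives $\liminf u_\delta(y)\ge v(y)$.

For the upper bound, fix $w>v(y)$. Since $w>w^*$, \eqref{eq w} implies that
\begin{equation}\label{eq implication}
\theta+m>w\text{ on }[0,\beta]\quad\Longrightarrow\quad m(\beta)<w.
\end{equation}

(c) Suppose that $\theta+m(\beta)\le w$ for some finite $\beta$, and take the smallest such $\beta$. By \eqref{eq implication}, $m\le w$ on $[0,\beta]$. Let $s=\beta$ on $[-Z,\infty)$. Moving left from $-Z$, let $\arctan s$ fall at rate $\kappa$ until it reaches zero and then stay at zero. Then $\theta r+m(s)\le w+\theta\varepsilon$ everywhere.

(d) Otherwise, \eqref{eq implication} gives $m\le w$ everywhere. Also $\theta+\mlo\ge w>v(y)$, which forces $m(\infty)+\theta r(y)\le v(y)<w$. On $J=(-\infty,y+\zeta)$, let $s(z)=\cot(\kappa(y+\zeta-z))$ until, moving left, this first reaches zero, and $s=0$ beyond. For small $\kappa$, we have $m(s)\le m(\infty)+\varepsilon$ on $[-Z,y+\zeta)$. Then $\theta r+m(s)\le w+(1+\theta)\varepsilon$ on $J$.

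In both cases, Step 2 and $\varepsilon\to0$ give $\limsup u_\delta(y)\le w$. So $u_\delta\to v$ pointwise. The convergence is uniform on compact sets because each $u_\delta$ is monotone and $v$ is continuous. Since $|U_\delta-SU_\delta|=|\theta r-(1-\delta)SU_\delta|\le\theta$, the low type's payoff $(1-\delta)SU_\delta(z_0)$ converges to $v(z_0)$.

By \eqref{eq w}, $\min\{\mhi,\theta+\mlo\}\le w^*\le\mhi$. If $\theta\le\mhi-\mlo$, then $v\equiv w^*$. If $\theta>\mhi-\mlo$, then $w^*=\mhi$, and $v(z)$ is the point of $[\mhi,\theta+\mlo]$ closest to $m(\infty)+\theta r(z)$. This proves the claims about payoffs. Her payoff equals $W_\delta+\theta\int f\,d\nu_\delta$, so the claims about $W_\delta$ follow from those about $\nu_\delta$.\medskip

\noindent\textbf{STEP 4:} Estimates for the reputation process.

All probabilities are now conditional on low ability, and $\E_t$ conditions on the public history at the start of period $t$. Let $p_{k,t}$ be the approval probability after entry $k$. Write $U_t=U_\delta(z_t)$ and $u_t=u_\delta(z_t)$. Fix large numbers $Z>|z_0|$ and $R$. Let $n=\lceil R/(1-\delta)\rceil$, and let $\sigma$ be the first time that $z_t\notin(-Z,Z)$. The notation $o(\cdot)$ refers to $\delta\to1$ with $Z$ and $R$ fixed. Periods from $n$ on carry discounted weight at most $e^{-R}$. Using $\tau_t$ in place of $\tau_{t+1}$ changes $\nu_\delta$ by $o(1)$.

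First, $e^{z_t}$ is a nonnegative supermartingale. By the maximal inequality,
\begin{equation}\label{eq maximal}
\Prob\big(z_t\ge Z\text{ for some }t\big)\le e^{z_0-Z},\qquad \Prob\big(z_{t'}\ge-Z/2\text{ for some }t'>t\,\big|\,z_t\big)\le e^{-Z/2}\ \text{ if }z_t\le-Z.
\end{equation}

Second, any two distributions $L$ and $H$ on a finite set satisfy $\sum\sqrt{LH}\le1-\|L-H\|^2/2$, where $\|\cdot\|$ is total variation distance. Hence
\[
\E_t\,e^{z_{t+1}/2}\le e^{z_t/2}\Big(1-\tfrac12\sum_k\lambda_k(p_{k,t}-\eta)^2\Big).
\]
Summing over $t$ gives
\begin{equation}\label{eq merging}
\E\sum_{t\ge0}\one_{z_t>-Z}\sum_k\lambda_k(p_{k,t}-\eta)^2\le2e^{(z_0+Z)/2}.
\end{equation}
For any $\varepsilon>0$, the expected number of periods before $\sigma$ in which some $|p_{k,t}-\eta|$ exceeds $\varepsilon$ is thus bounded independently of $\delta$.

Third, by \eqref{eq price}, $\pi$ has the sign of $p-\eta$ at finite $z$. On $\Gamma_k$, $\pi>M$ implies $p=0$ and $\pi<-M$ implies $p=1$. So $|\pi|\le M$ in equilibrium. Because $z$ lies between its two successors,
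\begin{equation}\label{eq step}
|U_\delta(z+\Delta_x(p))-U_\delta(z)|\le M\quad\text{for both }x.
\end{equation}

Finally, let $\chi(z)=m(\infty)+\theta r(z)-v(z)$. By Lemma~\ref{lem supply},
\[
U_t=\theta r(z_t)+\delta\Big[\sum_k\lambda_kg_k(p_{k,t})+\E_tU_{t+1}\Big].
\]
Rearranging,
\begin{equation}\label{eq drift}
\E_t[U_{t+1}-U_t]=\frac{u_t-\theta r(z_t)}{\delta}-\sum_k\lambda_kg_k(p_{k,t})=-\chi(z_t)+\xi_t,
\end{equation}
where $\E\sum_{t<n\wedge\sigma}|\xi_t|=o(n)$ by Step 3, \eqref{eq merging} and the continuity of $g_k$.\medskip

\noindent\textbf{STEP 5:} The limit of $\nu_\delta$ in part (i).

Let $N=n\wedge\sigma$. It suffices to prove that $\E[N]=o(n)$. The time before exit is then negligible, and \eqref{eq maximal} gives the result as $Z,R\to\infty$.

Suppose first that $\theta=\mhi-\mlo$ and $m(\infty)\in\{\mlo,\mhi\}$. Then $\chi$ equals $\theta r$ or $\theta(r-1)$, so it has constant sign and is bounded away from zero on $[-Z,Z]$. Since $v$ is constant, Step 3 and \eqref{eq step} give $U_N-U_0=o(n)$ uniformly. Summing \eqref{eq drift} yields $\E[N]=o(n)$.

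Now let $\theta<\mhi-\mlo$. At least one of the inequalities $\theta+\mlo\le w^*\le\mhi$ is strict. So some $\beta\in(0,\infty)$ satisfies $\theta+m(\beta)<w^*$ or $m(\beta)>w^*$. I claim that, for $\delta$ near one,
\begin{equation}\label{eq oscillation}
U_\delta(Z)-U_\delta(-Z)\le2\beta Z+M.
\end{equation}

If $\theta+m(\beta)<w^*$, let $y$ maximize $U_\delta(z)-\beta z$ on $[-Z-M/\beta,\infty)$. Suppose that $y\ge-Z$. Then \eqref{eq test} and \eqref{eq m} give $SU_\delta(y)\le U_\delta(y)+m(\beta)$, so $u_\delta(-Z)\le u_\delta(y)\le\theta+\delta m(\beta)$. This contradicts $u_\delta(-Z)\to w^*$. Hence $y<-Z$, and $U_\delta(Z)\le U_\delta(y)+\beta(Z-y)$ gives \eqref{eq oscillation}.

If $m(\beta)>w^*$, let $y$ minimize $U_\delta(z)-\beta z$ on $(-\infty,Z+M/\beta]$. If $y\le Z$, the same reasoning gives $u_\delta(Z)\ge u_\delta(y)\ge\delta m(\beta)$, again a contradiction. Hence $y>Z$, and $U_\delta(-Z)\ge U_\delta(y)-\beta(y+Z)$ gives \eqref{eq oscillation}.

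By \eqref{eq step} and \eqref{eq oscillation}, $Y_t=U_t-U_0$ is bounded for $t\le N$, uniformly in $\delta$. Summation by parts gives
\[
\sum_{t<N}\chi(z_t)(Y_{t+1}-Y_t)=\chi(z_N)Y_N-\sum_{t<N}Y_{t+1}\big[\chi(z_{t+1})-\chi(z_t)\big].
\]
The function $\chi$ is bounded and uniformly continuous, and $\Delta_x(p)\to0$ as $p\to\eta$. By \eqref{eq merging}, the right side has expectation $o(n)$. By \eqref{eq drift}, $\E\sum_{t<N}\chi(z_t)^2=o(n)$, and so $\E\sum_{t<N}|\chi(z_t)|=o(n)$. Using \eqref{eq drift} again,
\[
\E\sum_{t<N}(Y_{t+1}-Y_t)^2=\E[Y_N^2]-2\,\E\sum_{t<N}Y_t\big(\xi_t-\chi(z_t)\big)=o(n).
\]

Some entry $k$ has $\Pi_k(\eta)\ne0$, since otherwise $m\equiv0$, contrary to $0<\theta<\mhi-\mlo$. By \eqref{eq price}, when $p=p_{k,t}\in(0,1)$,
\[
\E_t(Y_{t+1}-Y_t)^2\ge\lambda_kp(1-p)\Pi_k(p)^2.
\]
This is bounded away from zero for $p$ near $\eta$. Together with \eqref{eq merging}, it follows that $\E[N]=o(n)$.\medskip

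\noindent\textbf{STEP 6:} The limit of $\nu_\delta$ in part (ii).

Let $y_1<y_2$ in $[-\infty,\infty]$ be the log-odds of $\tau_1$ and $\tau_2$. Let $\hat z$ be the log-odds of $\hat\tau$, which is finite, and take $Z>|\hat z|+1$. Below $y_1$ we have $\chi<0$ and $v=\mhi$. Above $y_2$ we have $\chi>0$ and $v=\theta+\mlo$. In between, $\chi=0$ and $v$ is strictly increasing.

For a constant $c$, Step 3, \eqref{eq step} and \eqref{eq drift} give, uniformly over stopping times $N\le n\wedge\sigma$,
\begin{equation}\label{eq square}
\E(u_N-c)^2-(u_0-c)^2=-2(1-\delta)\,\E\sum_{t<N}(v(z_t)-c)\chi(z_t)+o(1).
\end{equation}
Take $c=v(z_0)$. Then $(v-c)\chi\ge0$, so $\E(u_N-v(z_0))^2=o(1)$. Stopping at the first deviation of a given size shows that
\begin{equation}\label{eq frozen}
\max_{t\le n\wedge\sigma}|u_t-v(z_0)|\to0\quad\text{in probability}.
\end{equation}
Next take $c$ to be the midpoint of $[\mhi,\theta+\mlo]$. The left side of \eqref{eq square} is $o(1)$ by \eqref{eq frozen}, and $(v-c)\chi$ is a positive constant times $|\chi|$. Hence $\E\sum_{t<n\wedge\sigma}|\chi(z_t)|=o(n)$.

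The only point with $\chi=0$ and $v=v(z_0)$ is $\hat z$. By compactness of $[-Z,Z]$, for every $\varepsilon>0$,
\begin{equation}\label{eq near}
\E\,\#\{t<n\wedge\sigma:\ |z_t-\hat z|>\varepsilon\}=o(n).
\end{equation}

Suppose that $z_0>y_1$. Then $v(-Z)<v(z_0)$, so by \eqref{eq frozen} a downward exit by time $n$ has probability $o(1)$. An upward exit has probability at most $e^{z_0-Z}$. Letting $Z,R\to\infty$ in \eqref{eq near} shows that $\nu_\delta$ converges to the point mass at $\hat\tau$.

Suppose that $z_0\le y_1$, so that $\hat z=y_1$, $v(z_0)=\mhi$ and $\rho=e^{z_0-y_1}$. Choose $\gamma>0$ with $\mhi+2\gamma<v(y_1+1)$. Let $N$ be the minimum of $n$, $\sigma$ and the first time that $u_t\ge\mhi+\gamma$. For $\delta$ near one and $t<N$, \eqref{eq step} shows that both successors of $z_t$ lie below $y_1+1$. In particular they are finite, so every $p_{k,t}$ lies in $(0,1)$. Thus $e^{z_{t\wedge N}}$ is a martingale bounded by $e^{y_1+1}$.

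There is no upward exit by time $N$, and by \eqref{eq frozen} the event $u_N\ge\mhi+\gamma$ has probability $o(1)$. Hence, uniformly in $t<n$,
\[
\big|e^{z_0}-\E[e^{z_t}\one_{t<N}]\big|\le e^{-Z}+o(1).
\]
Multiply by $(1-\delta)\delta^t$, sum over $t<n$ and use \eqref{eq near}:
\[
\Big|\sum_{t<n}(1-\delta)\delta^t\,\Prob(t<N)-\rho(1-e^{-R})\Big|\le e^{-Z-y_1}+o(1).
\]
Up to weight $o(1)$, the periods before $N$ are spent near $y_1$, and the other periods before $n$ follow a downward exit. By \eqref{eq maximal}, letting $Z,R\to\infty$ gives mass $\rho$ at $\tau_1$ and mass $1-\rho$ at $0$.\qed

\subsection{Proof of Corollary \ref{coro register}}
For $\beta\in(0,\infty)$, averaging \eqref{eq m} with weights $(\eta,1-\eta)$ gives
\begin{equation}\label{eq m lower}
m_k(\beta)=\eta c_a(\pi)+(1-\eta)c_b(\pi)+\beta\,\KL(\eta\|p)\ge\eta c_a(\pi)\ge\eta\mu.
\end{equation}

(i) Entries with $\alpha_k=1$ have $m_k\ge0$, as in the proof of Proposition~\ref{prop main}. With \eqref{eq m lower}, this gives $(1-\alpha)\eta\mu\le\mlo\le0$. Every $g_k$ equals $Q$, so $\mhi=m(\infty)=G$. The value $\Pi_k(\eta)$ is $G/\eta$ or $(\mu-G)/(1-\eta)$, and neither is zero. Hence $p_k(\beta)\ne\eta$ and $m(\beta)<G$ for finite $\beta$. If $\theta<G+|\mlo|$, it follows from \eqref{eq w} that $\theta-|\mlo|\le w^*<G$. If $\theta\ge G+|\mlo|$, then $w^*=G$. Now apply Proposition~\ref{prop general}.

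(ii) In the definition of $g_k$, either $p_B=0$ or $p_A=1$. In the first case $g_k\le\alpha_kG$, and in the second $g_k\le(1-\alpha_k)G$.

(iii) Here $m(\infty)=G_\alpha=\eta\Pi_k(\eta)$. Let $(p,\pi)$ solve \eqref{eq static}. If $G_\alpha>0$, then $\pi>0$ and $\eta<p<\alpha$. Because $Q$ is nonincreasing beyond $\eta$,
\[
0<\beta\Delta_b(p)=m(\beta)\le\alpha Q(p/\alpha)\le G_\alpha.
\]
So $\mlo=0$, $\mhi=m(\infty)$ and $w^*=\min\{\theta,G_\alpha\}$. If $G_\alpha=0$, then $m\equiv0$. If $G_\alpha<0$, then $p<\eta$ and $\mu\le\Pi_k(\eta)\le\pi<0$. Thus $m(\beta)=\beta\Delta_b(p)<0$, and \eqref{eq m lower} gives $m(\beta)\ge\eta\pi\ge G_\alpha$. So $\mhi=w^*=0$ and $\mlo=m(\infty)$. In each case Proposition~\ref{prop general} gives the stated limit.\qed

\subsection{Proof of Proposition \ref{prop ceiling}}
Under a scheme, the low type's continuation value depends only on the public history. Let $\overline V<\infty$ be its supremum. Given the history, entry and preference, her gain from $a$ over $b$ is a bounded function of the state alone. By Lemma~\ref{lem rent}, her value equals her payoff from some constant action in the current period. That action has expected policy payoff $0$ or $\mu<0$. Hence $\overline V\le\theta+\delta\overline V$. Rewards are nonnegative, so $W_\delta\le(1-\delta)\overline V\le\theta$. The bound $W_\delta\le G$ holds for any strategy.\qed

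\subsection{Proof of Proposition \ref{prop audit}}
\noindent\textbf{Existence.} The following argument also covers Proposition~\ref{prop noisy}. There are countably many public histories. Take as unknowns a value $V(h)\in[0,\theta/(1-\delta)]$ for each history, and an approval rule $0\le\ell\le1$ for each history, entry and preference. Give the rules the weak$^*$ topology of $L^\infty$. The product space is compact and convex.

The unknowns determine reputations continuously: Bayes' rule applies at histories that the high type can produce, and the reputation is zero elsewhere. So they determine each $D$ continuously in the supremum norm. Map them to the values of the best constant action, averaged over entries and preferences, and to the rules $\ell'$ that meet two conditions. First, $\E[\ell'D]\ge\max\{0,\E[D]\}$. Second, the lobbyist gets at least the supremum of what he can get when ties are broken against him.

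That supremum is lower semicontinuous in $D$, and his best rule under the first condition satisfies the second. The correspondence thus has a closed graph and nonempty convex values. By the Fan--Glicksberg theorem, such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Let each lobbyist recommend according to $\ell$. Let the politician obey, and break ties against him after any deviation. Lobbyists then best respond. By Lemma~\ref{lem rent}, $V$ is her continuation value, so this is an equilibrium.\medskip

\noindent\textbf{Bounds.} Say that the politician is exposed once an audit reveals an error. Her rewards are zero from then on. The proof of Proposition~\ref{prop ceiling} bounds her continuation value by zero, and rejecting forever secures zero. So both her continuation value and her continuation policy payoff are zero after exposure.

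A constant action is wrong with probability at least $\min\{\eta,1-\eta\}$. Lemma~\ref{lem rent} therefore gives
\[
\overline V\le\theta+\delta\big(1-q\min\{\eta,1-\eta\}\big)\overline V,
\]
where $\overline V\ge0$ is the supremum of her continuation values. The upper bound follows from $W_\delta\le(1-\delta)\overline V$.

For the lower bound, consider a period in which her expected policy payoff, given the public history, is negative. Her expected loss relative to the correct action exceeds $G$, so she errs with probability at least $G/M$. She is then exposed with probability at least $qG/M$. The expected number of such periods up to exposure is at most $M/(qG)$, and each costs at most $M$.\qed

\subsection{Proof of Proposition \ref{prop noisy}}
Existence was shown above, and Proposition~\ref{prop ceiling} gives the upper bound. Fix an equilibrium and a public history $h$ with log-odds $z$ and value $V(h)\ge0$. Let $H$ and $L$ be the distributions of the pair (action, signal) for the high and low types. Then $H$ has full support, and the next log-odds is $z'=z+\log(H/L)$.\medskip

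\noindent\textbf{STEP 1:} A lower bound on the low type's value.

Fix $\varepsilon\in(0,1/2)$, let $\beta=2G/\varepsilon$, and choose $Z$ with $r(Z-1)\ge1-\varepsilon$. Put
\[
\varphi(z)=-\beta\log(1+e^{Z-z})\le0.
\]
Then $0\le\varphi'\le\beta$ and $|\varphi''|\le\beta$. Also $\varphi'\ge\beta/2$ on $(-\infty,Z]$, and $\varphi$ is a convex function of $e^{-z}$.

For any approval rule $j(\omega)$, feasible for the low type or not, let $\E^j$ denote expectation when she follows $j$ in the current period and the public updates as in equilibrium. I claim that some $j$ satisfies
\begin{align}
V(h)&\ge\E^j\big[\omega\one_{x=a}+\theta r(z')+\delta V(h')\big],\label{eq j1}\\
w:=\min\{\theta,G\}-C\varepsilon&\le\E^j\big[\omega\one_{x=a}+\theta r(z')+\varphi(z')-\varphi(z)\big],\label{eq j2}
\end{align}
where $C$ depends only on $\theta$, $\eta$, $\psi_+$ and $\psi_-$. By Lemma~\ref{lem rent}, \eqref{eq j1} is equivalent to $\E[jD]\le\max\{0,\E[D]\}$.

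If $D(1)\le0$ or $D(-1)\ge0$, let $j$ be the correct rule. Then $\E[jD]=\eta D(1)\le\max\{0,\E[D]\}$. The policy payoff is $G$. Since $\E^je^{-z'}=e^{-z}$, Jensen's inequality gives $\E^j\varphi(z')\ge\varphi(z)$.

Otherwise $D(1)>0>D(-1)$. Then $\ell(1)=1$, since raising $\ell(1)$ would make a recommendation to approve both strictly persuasive and more frequent. Both $j=0$ and $j=\ell$ satisfy \eqref{eq j1}.
\begin{itemize}
\item If $\ell(-1)\ge\varepsilon$, take $j=0$. After every signal, $z'=z-\log(1-\ell(-1))\ge z+\varepsilon$. If $z\ge Z-1$, then $\theta r(z')\ge\theta(1-\varepsilon)$. If $z<Z-1$, then $\varphi(z')-\varphi(z)\ge\beta\varepsilon/2=G$.
\item If $\ell(-1)<\varepsilon$, take $j=\ell$. The policy payoff is at least $G-\varepsilon$. By full support, $|L/H-1|=O(\varepsilon)$, and $L/H\ge1/2$. So $\log(H/L)=O(\varepsilon)$, and its mean under $L$ is $-\KL(L\|H)\ge-O(\varepsilon^2)$. Taylor's theorem gives $\E^j\varphi(z')-\varphi(z)\ge-\beta\,O(\varepsilon^2)=-O(\varepsilon)$. This is also true at $z=\infty$, where $z'=z$.
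\end{itemize}
This proves the claim.

Let $\Psi=\max\{0,w/(1-\delta)+\varphi\}$ and $\epsilon_0=\sup_h\max\{0,\Psi(z(h))-V(h)\}<\infty$. Where $\Psi(z)>0$, inequalities \eqref{eq j1} and \eqref{eq j2}, with $\delta\varphi\ge\varphi$, give
\[
V(h)\ge\E^j\big[\omega\one_{x=a}+\theta r(z')+\varphi(z')\big]+\frac{\delta w}{1-\delta}-\delta\epsilon_0\ge\Psi(z)-\delta\epsilon_0.
\]
Elsewhere $V(h)\ge0=\Psi(z)$. Hence $\epsilon_0=0$, and $(1-\delta)V(h)\ge w+(1-\delta)\varphi(z(h))$ at every history.\medskip

\noindent\textbf{STEP 2:} From the value to the policy gain.

Fix $Z'>|z_0|$, and let $\sigma$ be the first time that $z_t\le-Z'$. As in \eqref{eq merging}, conditional on low ability,
\[
\E\sum_{t<\sigma}\|L_t-H\|^2\le2e^{(z_0+Z')/2}.
\]
The vectors $\psi_+$ and $\psi_-$ are linearly independent, and
\[
L(a,\cdot)-H(a,\cdot)=\eta(\ell(1)-1)\psi_++(1-\eta)\ell(-1)\psi_-.
\]
So the expected policy payoff in period $t$ falls short of $G$ by at most a constant times $\|L_t-H\|$. By the Cauchy--Schwarz inequality, the normalized discounted shortfall before $\sigma$ is $O(\sqrt{1-\delta})$.

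Downward steps of $z_t$ are bounded because $H$ has full support. By Step 1, her normalized continuation value at a finite $\sigma$ is at least $w-o(1)$. As in \eqref{eq maximal}, its reputational part is at most $\theta[r(-Z'/2)+e^{-Z'/2}]$. Since $w\le G$,
\[
W_\delta\ge w-\theta\big[r(-Z'/2)+e^{-Z'/2}\big]-o(1),
\]
uniformly over equilibria. Let $\delta\to1$, then $Z'\to\infty$, and finally $\varepsilon\to0$.\qed

\end{document}
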